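# Minimum Activation Flow: A Conditional $k^{1/2-\epsilon}$ Lower Bound and a Nearly Matching Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Panigrahi's activation model of wireless networks, each node pays for a parameter value, such as the height of a tower. An edge is usable when the values at its two ends are large enough. A cheapest activated $s$–$t$ path can be found in polynomial time. For $k$ edge-disjoint $s$–$t$ paths, the Minimum Activation Flow (MAF) problem, the best known approximation factor for general activation functions was linear in $k$. We determine how far the single-path result can be extended in networks with $n$ nodes:

1. Assume that, for every $\delta>0$, 3-SAT with $N$ clauses cannot be solved in time $2^{O(N^{1-\delta})}$. Then for no $\epsilon>0$ does MAF have a deterministic polynomial-time $k^{1/2-\epsilon}\,\mathrm{polylog}\,n$-approximation. This holds even for installation costs with two tower heights.
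2. For every fixed $\epsilon>0$, MAF has a polynomial-time $O(k^{1/2+\epsilon}\log^2 n)$-approximation for all monotone activation functions over an explicitly given domain, in undirected and directed networks. So the exponent $1/2$ in the lower bound cannot be raised.

The algorithm rests on a new decomposition of acyclic flows into shallow series-parallel structures, which may be useful elsewhere.

## 1 Introduction

The cost of a wireless network is incurred at its nodes, and one investment at a node may serve many links. Panigrahi [15] modeled this by *activation networks*. Each of the $n$ vertices $v\in V$ receives a value $x_v$ from a finite, explicitly listed set $D$ of nonnegative rationals. Each pair $u,v$ has a monotone function $f_{uv}:D\times D\to\{0,1\}$, and the edge $(u,v)$ is *activated* when $f_{uv}(x_u,x_v)=1$. The cost of the assignment $x$ is $\sum_v x_v$. We study the following problem from that paper.

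**Minimum Activation Flow (MAF).** Given terminals $s,t$ and an integer $k$, find a cheapest assignment whose activated edges contain $k$ edge-disjoint $s$–$t$ paths.

Three special cases have received attention:

- **Installation Cost Optimization.** The values are tower heights, and $(u,v)$ is activated when $\alpha_{u,uv}x_u+\alpha_{v,uv}x_v\ge\tau_{uv}$. This application motivated the model.

- **Minimum Node-weighted $k$-Flow (MNF).** An edge is activated when both of its ends have paid their weights. Nutov [13] related this problem to densest subgraph, and this is the source of the hardness result for MAF in [15]. MNF includes *fixed cost $k$-flow* with polynomially bounded $k$: an edge of cost $c$ and capacity $u\le k$ becomes a vertex of weight $c$, joined to each end by $u$ paths of length two. An $O(\sqrt{k\log k})$-approximation is known for a bipartite case of fixed cost $k$-flow [8].

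- **Power Optimization.** The edge $(u,v)$ is activated when $\min(x_u,x_v)\ge\theta_{uv}$. Nutov [14] gave a $2\sqrt{2k}$-approximation in simple graphs. His proof uses the fact that both ends of an edge pay the same threshold.

Panigrahi solved MAF exactly for $k=1$, and an $O(k)$-approximation follows by augmenting one path at a time. Belgi and Nutov [2, Section 7] report a factor of $\lceil k/2\rceil$, and an exact algorithm for each fixed $k$. We know of no earlier factor sublinear in $k$ for general activation functions, installation costs or MNF.

### 1.1 Our Results

A *$(\rho,\beta)$-approximation* returns an assignment of cost at most $\rho\cdot\mathrm{OPT}$ that activates at least $k/\beta$ edge-disjoint paths, where $\rho,\beta\ge1$. Our lower bound uses a worst-case assumption.

**Satisfiability Hypothesis (SH).** For every $\delta>0$, no deterministic algorithm solves 3-SAT with $N$ clauses in time $2^{O(N^{1-\delta})}$.

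This hypothesis is from [11], in the form stated in [9]. Unlike the Exponential Time Hypothesis (ETH), it is compatible with the recent subexponential algorithms for 3-SAT discussed in [9].

**THEOREM 1.1.** *Assume SH. For every $\epsilon>0$ there is a $\theta>0$ such that, for every constant $c$, MAF has no deterministic $(\rho,\beta)$-approximation with*
$$\rho\beta\le k^{1/2-\epsilon}(\log n)^c$$
*that runs in time $2^{O((\log n)^{1+\theta})}$. This holds for undirected installation cost optimization with $D=\{0,1\}$, unit scale factors and thresholds in $\{0,1,\infty\}$. It also holds for undirected MNF with weights in $\{0,1\}$.*

The closest earlier lower bounds are the following.

- Under the Strongish Planted Clique Hypothesis, an average-case assumption, Manurangsi, Rubinstein and Schramm [10] exclude a factor of $o(\sqrt k)$ for smallest $k$-edge subgraph. This transfers to MNF by the reduction of [13]. Their bound is stated in terms of $k$ alone, with no allowance for factors of $\log n$.
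- Under Gap-ETH, Dinur and Manurangsi [6] obtain $k^{1/4-o(1)}$ for the related directed Steiner network problem.
- Single-pair capacitated network design is Label Cover hard in undirected graphs [3]. That result does not identify an exponent of $k$.

Our second theorem shows that the exponent in Theorem 1.1 is the right one.

**THEOREM 1.2.** *For every fixed $\epsilon>0$, MAF with monotone activation functions has a deterministic polynomial-time $O(k^{1/2+\epsilon}\log^2n)$-approximation. It also has an $O(\sqrt k\log^5 n)$-approximation that runs in time $(n|D|)^{O(\log\log (k+3))}$ times a polynomial in the input length. Both results hold in undirected and directed networks.*

Because of the factors of $\log n$, Theorem 1.2 improves on $O(k)$ only when $k$ exceeds a fixed power of $\log n$. The hard instances of Theorem 1.1 are in this range: they have $\log n=(\log k)^{O(1)}$.

### 1.2 Our Techniques

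**The lower bound.** We start from the construction of Dinur and Manurangsi [6]. It takes $m$ subsets of the clauses of a formula and uses their satisfying assignments as *labels*. Their analysis counts walks through labels that agree locally but disagree two steps apart, and it treats one label per subset. A network, however, may buy many labels for the same subset.

We extend the walk argument to this setting. If the formula is unsatisfiable, then every small graph of agreeing labels is sparse, provided that the neighbors of each label come from distinct subsets. Edge-disjointness enforces this proviso. Thus $2m$ towers carry $m^2$ paths in the satisfiable case, while otherwise a tower is worth only about $m^\epsilon$ paths.

**The algorithm.** Paying separately for each path through a vertex loses a factor of $k$. We group the paths into *cables*, which are tuples of paths with common ends that pay for those ends only once. Cables are then grouped into thicker cables. We show that a constant fraction of any acyclic flow can be so arranged, with each unit of cost paid about $k^{1/2+\epsilon}$ times and with nesting depth $O(\log(1/\epsilon))$. The proof applies a counting argument of Nutov [14] at every distance scale.

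We search for such a structure by bounded-depth recursion, in the spirit of [4]. The search combines Panigrahi's single-path dynamic program [15] with the exponential edge prices of online routing [1].

### 1.3 Roadmap

Section 2 proves Theorem 1.1. Section 3 proves Theorem 1.2, with the flow decomposition in Section 3.2 and the search in Section 3.3. The two sections are independent of each other.

## 2 Hardness of Approximation

We reduce from 3-SAT through the following form of the PCP theorem.

**THEOREM 2.1** (Dinur [5]). *There are a constant $\delta_0>0$ and a deterministic polynomial-time algorithm that maps a 3-CNF formula with $N$ clauses to a 3-CNF formula $\varphi$ with $M\le N(\log N)^{O(1)}$ clauses, as follows. If the input is satisfiable, so is $\varphi$. Otherwise every assignment violates at least a $\delta_0$ fraction of the clauses of $\varphi$.*

By repeating clauses we may assume $M\ge N$. Throughout this section, $\ell\ge3$ is a constant and $N$ is sufficiently large in terms of $\ell$.

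### 2.1 Subsets and Labels

We use a standard kind of almost independent set system (cf. [12]). Put $A=(4\ell+6)(2\ell+1)$, and let $q$ be the largest power of two with $q^A\le M$. Define
$$\eta=1/q,\qquad Q=q^{4\ell+6},\qquad r=q^{4\ell+4}.$$
Let $\mathbb F$ be the field with $Q$ elements, and fix $T\subseteq\mathbb F$ with $|T|=\eta Q$.

Let $\Omega$ be the set of pairs $(z,P)$, where $z\in\mathbb F$ and $P$ is a polynomial over $\mathbb F$ of degree less than $2\ell$. Then $|\Omega|=q^A\le M$. Repeat some clauses of $\varphi$ to obtain a list $U$ of at most $2M$ clauses whose length is divisible by $|\Omega|$. Distribute $U$ evenly among the points of $\Omega$, and let $\mu$ be the uniform probability measure on $U$. If $\varphi$ is unsatisfiable, every assignment violates a set of clauses of measure at least $\delta_0/2$.

An *index* is a polynomial $g$ over $\mathbb F$ of degree at most $q$. There are $m=Q^{q+1}$ indices, so $q^{O(1)}=m^{o(1)}$. Let $S_g$ consist of the clauses whose point $(z,P)$ satisfies $P(g(z))\in T$, and let $X_g$ be the set of variables in these clauses. Then $\mu(S_g)=\eta$ and $|X_g|\le 6M/q$.

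For a set $J$ of indices, write $S_J=\bigcap_{g\in J}S_g$. Suppose $|J|\le2\ell$. The values $g(z)$, $g\in J$, are distinct except with probability at most $2\ell^2q/Q\le1/r$ over $z$. When they are distinct, the values $P(g(z))$ are independent and uniform. Hence
$$\bigl|\mu(S_J)-\eta^{|J|}\bigr|\le 1/r.\tag{1}$$

**LEMMA 2.1.** *Let $Z\subseteq U$ be nonempty, and let $J_1,\dots,J_a$ be pairwise disjoint sets of $d$ indices each, where $1\le d\le\ell$. If $16/(\eta^{2d}\mu(Z))\le a\le r$, then $\mu(Z\cap S_{J_i})\ge\eta^d\mu(Z)/2$ for some $i$.*

*Proof.* Let $Y=\frac1a\sum_i(\mathbf 1_{S_{J_i}}-\eta^d)$. By (1), each cross term in the expansion of $(aY)^2$ has expectation at most $3/r$. Therefore $\mathbb E[Y^2]\le 1/a+3/r\le4/a$. If the conclusion fails, then $\mathbb E[\mathbf 1_ZY]<-\eta^d\mu(Z)/2$. The Cauchy–Schwarz inequality then gives $\eta^{2d}\mu(Z)^2/4<4\mu(Z)/a$, contrary to the lower bound on $a$. ∎

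**DEFINITION 2.1.** *A* label *with index $g$ is an assignment to $X_g$ that satisfies every clause of $S_g$. For labels $u,v$, let $Z(u,v)$ be the set of clauses in $U$ that contain a variable on which $u$ and $v$ are both defined and differ. The labels* agree *if $Z(u,v)=\emptyset$, and they* clash *if $\mu(Z(u,v))\ge\eta^9$.*

**LEMMA 2.2.** *If $\varphi$ is unsatisfiable, then among any $q^4$ labels with distinct indices, some two clash.*

*Proof.* Suppose that no two clash. Give each variable its value under any one of these labels that is defined on it, or an arbitrary value if there is none. A violated clause either lies in none of the $q^4$ sets $S_g$, or lies in some $Z(u,v)$.

Clauses of the first kind have measure less than $\eta$, by Lemma 2.1 with $d=1$ and $a=q^4$. Clauses of the second kind have measure at most $q^8\eta^9=\eta$. The total is less than $\delta_0/2$, a contradiction. ∎

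### 2.2 Agreement Graphs

An *agreement graph* is a simple graph in which each vertex carries a label, adjacent vertices agree, and the neighbors of each vertex have distinct indices. Many vertices of the graph may share an index.

**LEMMA 2.3.** *If $\varphi$ is unsatisfiable, then every agreement graph on $W\le m^2$ vertices has at most $m^{3/(\ell-1)}W$ edges.*

*Proof.* Put $R=\ell^2r$ and $\Delta=\lceil 2R\,m^{2/(\ell-1)}\rceil$. Since $q^4\Delta\le m^{3/(\ell-1)}$, it is enough to rule out more than $q^4\Delta W$ edges. Suppose there are more.

*Pruning.* While some vertex $v$ has a neighbor $u$ that clashes with fewer than $\Delta$ current neighbors of $v$, delete the edge $(u,v)$ and charge it to $v$. List the neighbors whose edges were charged to $v$, in order of deletion. Each clashes with fewer than $\Delta$ later ones. Greedy coloring in reverse order therefore splits the list into $\Delta$ classes with no clash inside a class. By Lemma 2.2, at most $q^4\Delta$ edges are charged to $v$.

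Hence some edge $(u_0,u_1)$ survives. In the remaining graph, whenever $u$ is a neighbor of $v$, at least $\Delta$ neighbors of $v$ clash with $u$.

*Building walks.* Consider a walk $u_0,u_1,\dots,u_i$ in the remaining graph that starts with this edge and has indices $g_0,\dots,g_i$. For $1\le j<i$, put
$$Z_{j,i}=Z(u_{j-1},u_{j+1})\cap S_{g_{j+2}}\cap\dots\cap S_{g_i}.$$
Call the walk *good* if $g_2,\dots,g_i$ are distinct and $\mu(Z_{j,i})\ge\eta^{9+2(i-j-1)}$ for all $1\le j<i$.

We count the ways to extend a good walk with $i<\ell$. At least $\Delta$ neighbors of $u_i$ clash with $u_{i-1}$, and their indices are distinct. Each $Z_{j,i}$ has measure at least $\eta^{2\ell+3}$. By Lemma 2.1, fewer than $r$ indices $g$ have $\mu(Z_{j,i}\cap S_g)<\eta^2\mu(Z_{j,i})$. We exclude these indices for all $j$, together with the indices already used. This leaves at least $\Delta-\ell(r+1)\ge\Delta/2$ good extensions.

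So there are at least $(\Delta/2)^{\ell-1}$ good walks of length $\ell$. A family $\mathcal W$ of at least $(\Delta/2)^{\ell-1}/m^2\ge R^{\ell-1}$ of them end at the same vertex $u_\ell$. Since neighbors have distinct indices, a walk in $\mathcal W$ is determined by $g_2,\dots,g_{\ell-1}$.

*Separating the walks.* This step is the sunflower argument of [7]. Choose a maximal set $C\subseteq\{2,\dots,\ell-1\}$ for which some family $\mathcal W'\subseteq\mathcal W$, of size at least $|\mathcal W|/R^{|C|}$, has constant index at each position in $C$. Call the positions in $\{2,\dots,\ell-1\}\setminus C$ *free*, and all other positions *fixed*. Since $|\mathcal W'|\ge R>1$, a free position exists.

By maximality, any given index occurs at any given free position in fewer than $|\mathcal W'|/R$ walks of $\mathcal W'$. We can therefore choose $r$ walks of $\mathcal W'$ greedily so that their sets $J_1,\dots,J_r$ of indices at free positions are pairwise disjoint. Indeed, the fewer than $r\ell$ indices already taken exclude fewer than $r\ell^2|\mathcal W'|/R=|\mathcal W'|$ walks.

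*The contradiction.* Let $j$ be the first free position. All walks in $\mathcal W'$ have the same vertices $u_{j-1}$ and $u_\ell$. Take one of these walks, and let $Z$ be its set $Z_{j,\ell}$, so that $\mu(Z)\ge\eta^{2\ell+3}$. By Lemma 2.1, some clause lies in $Z\cap S_{J_i}$ for some $i$. This clause contains a variable $y$ on which the labels $u_{j-1}$ and $u_{j+1}$ of our walk differ.

Along our walk, $y$ is defined at every position from $j+1$ to $\ell$, and consecutive labels agree. Thus $u_{j-1}(y)\ne u_\ell(y)$. Moreover, $y$ belongs to the variable set of every fixed position from $j-1$ onward.

Now consider the $i$th chosen walk. It has the same indices at fixed positions, and $y\in X_g$ for every $g\in J_i$. So $y$ is defined at all of its positions from $j-1$ to $\ell$. This gives $u_{j-1}(y)=u_\ell(y)$, a contradiction. ∎

### 2.3 The Network

Let $D=\{0,1\}$, and let $(u,v)$ be activated when $x_u+x_v\ge\tau_{uv}$. A *gate* from $u$ to $v$ is a path $u,p,v$ through a new vertex $p$, with $\tau_{up}=1$ and $\tau_{pv}=0$. All pairs that are not edges of gates have threshold $\infty$.

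*The network contains terminals $s,t$ and a left and a right copy of every label. It also contains a hub $[g,g',\sigma]$ for every ordered pair of indices $g,g'$ and every assignment $\sigma$ to $X_g\cap X_{g'}$. The gates are as follows.*

- *From a left label $u$ with index $g$, there are $m$ gates to $s$. For each index $g'$, there is also one gate to the hub $[g,g',\sigma]$ in which $\sigma$ is the restriction of $u$.*
- *From a right label $v$ with index $g'$, there are $m$ gates to $t$. For each index $g$, there is also one gate to the hub $[g,g',\sigma]$ in which $\sigma$ is the restriction of $v$.*

*The requirement is $k=m^2$.*

The network has $n=O(m^22^{6M/q})$ vertices and can be built in time polynomial in this bound. Since $q=\Theta(M^{1/A})$ and $\log m=\Theta(q\log q)$, we have
$$\log n=O(M^{1-1/A})\qquad\text{and}\qquad\log n=(\log m)^{O(1)}.\tag{2}$$

**THEOREM 2.2.** *If $\varphi$ is satisfiable, then an assignment of cost $2m$ activates $k$ edge-disjoint $s$–$t$ paths. If $\varphi$ is unsatisfiable and an assignment of cost $W$ activates $F\le k$ such paths, then $F\le2m^{3/(\ell-1)}W$.*

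*Proof.* Given a satisfying assignment, set $x=1$ on the left and right copies of its restrictions to the sets $X_g$. For each pair $g,g'$, route a path from $s$ through the left label with index $g$, their common hub and the right label with index $g'$, and on to $t$. Each chosen label lies on $m$ paths, so these paths can use distinct gates.

For the second claim, we may assume that $W\le m^2$ and that the paths are simple. The middle vertex of a gate has degree two, so it lies on at most one path. Discard the paths that contain a middle vertex of value 1; there are at most $W$ of them. Every label on a remaining path has value 1.

Ignoring middle vertices, each remaining path alternates between labels and other vertices. Its first label is a left label and its last is a right label. It therefore contains a left label $u$, a hub and a right label $v$ consecutively, and $u$ and $v$ agree. Record one such pair $(u,v)$ for each path.

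The label $u$ has only one gate through which it can be paired with a right label of a given index, and symmetrically for $v$. Since the paths are edge-disjoint, the recorded pairs are distinct and form an agreement graph on at most $W$ vertices. Lemma 2.3 gives $F-W\le m^{3/(\ell-1)}W$. ∎

*Proof of Theorem 1.1.* Choose $\ell\ge3$ with $3/(\ell-1)\le\epsilon$, and put $\theta=1/A$. Run the supposed algorithm on the network, stopping it at its time bound. Accept if it returns an assignment of some cost $W$ that activates $F$ paths with $k\ge F>2m^{3/(\ell-1)}W$.

By Theorem 2.2, we never accept an unsatisfiable formula. For a satisfiable formula, $W\le2m\rho$ and we may take $F\ge m^2/\beta$. By (2), $\rho\beta\le m^{1-2\epsilon+o(1)}$, so we accept. The total time is $2^{O(M^{1-1/A^2})}\le2^{O(N^{1-1/(2A^2)})}$, which contradicts SH.

For MNF, use the same graph with weight 1 on the labels and weight 0 elsewhere. The proof of Theorem 2.2 applies, with no paths discarded. ∎

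## 3 A Nearly Matching Algorithm

We work with directed networks, and replace an undirected edge by two opposite arcs. By Menger's theorem this does not change feasibility. There are at most $n^2$ arcs, and $k<n$ in a feasible instance. We also assume that $0\in D$, since subtracting $\min D$ from all values can only make a given approximation factor harder to achieve.

### 3.1 Cables and Chains

A *state* is a pair $p=(v,d)\in V\times D$, and its *weight* is $d$. The next definition depends on positive integers $b_0,b_1,\dots$, which we choose in Section 3.2. Write $B_j=b_0\cdots b_{j-1}$, with $B_0=1$.

**DEFINITION 3.1.** *Let $p=(u,d)$ and $p'=(v,d')$ be distinct states.*

- *A* 0-cable *from $p$ to $p'$ is an arc $e=(u,v)$ with $f_e(d,d')=1$. It has cost 0, and it puts load 1 on $e$ and load 0 on other arcs.*
- *A* $j$-chain *from $p$ to $p'$ is a sequence of $j$-cables, each starting at the state where the previous one ends. Its cost is the total cost of the cables plus the weights of the intermediate states. Its load on an arc is the maximum load of its cables on that arc.*
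- *A* $(j+1)$-cable *from $p$ to $p'$ is a list of $b_j$ $j$-chains from $p$ to $p'$. Its cost and its loads are the sums of those of the chains.*

*A cable or chain is* proper *if no arc is used by two of the 0-cables inside it.*

Given a cable or chain $T$, let $x^T_v$ be the largest value with which $v$ occurs in a state of $T$, or 0 if it does not occur.

**LEMMA 3.1.** *Let $T$ be a $j$-cable or $j$-chain from $(u,d)$ to $(v,d')$. Then $x^T$ costs at most $\mathrm{cost}(T)+d+d'$ and activates every arc of positive load. For every vertex set containing $u$ but not $v$, the arcs leaving the set have total load at least $B_j$.*

*Proof.* Every state other than the two ends is an intermediate state of some chain inside $T$, and is paid for there. Activation follows from monotonicity. The last claim follows by induction. In a chain, some cable starts inside the set and ends outside it. In a $(j+1)$-cable, the loads of the $b_j$ chains add up. ∎

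### 3.2 Decomposing an Optimal Flow

The following lemma is the source of the square root. The *interior weight* of a path is the total weight of its vertices other than its two ends.

**LEMMA 3.2.** *Let an acyclic multigraph on at most $n$ vertices be the union of $K\ge2$ arc-disjoint $s$–$t$ paths. Let its vertices have nonnegative weights $w_v$ with sum at most $W$, and let $1\le b\le K$. Then the paths can be cut into pieces such that:*

- *for every pair $u,v$, the number of pieces from $u$ to $v$ is either zero or at least $b$;*
- *the total interior weight of the pieces is $O(\sqrt{bK}\,\log K\log n)\,W$.*

*Proof.* If $W=0$, leave the paths uncut. Otherwise put $L=\lceil\log_2n\rceil$ and $\omega_i=2^{i-L}W$ for $0\le i\le L$.

*Landmarks.* We construct vertex sets $Z_0\supseteq Z_1\supseteq\dots\supseteq Z_L=\{s,t\}$, where $Z_0$ contains all vertices, with two properties:

- $|Z_i|=O((W/\omega_i)\log K)$;
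- any run of consecutive vertices of a path that avoids $Z_i$ has weight at most $\omega_i$.

Both properties hold for $i=0$ and $i=L$. For $0<i<L$, split the vertices of each path greedily into consecutive blocks, closing a block as soon as its weight reaches $\omega_i/4$. There are at most $4KW/\omega_i$ closed blocks.

Sample each vertex $v$ independently with probability $\min(1,4w_v\ln K/\omega_i)$. A closed block is missed with probability at most $1/K$. Add one vertex from each missed block, and add all vertices of weight at least $\omega_i/4$. Some outcome gives a set $Y_i$ of size at most $4(\ln K+2)W/\omega_i$.

A run avoiding $Y_i$ contains no closed block, so it meets at most two blocks. It has weight less than $\omega_i/2$ in each of them. Thus $Z_i=\{s,t\}\cup Y_i\cup\dots\cup Y_{L-1}$ has both properties.

*Segments.* Cutting the $K$ paths at the vertices of $Z_i$ gives the *$i$-segments*, each of interior weight at most $\omega_i$. We regard segments at different levels as different objects. For $i<L$, each $i$-segment lies in a unique $(i+1)$-segment, its *parent*. A *class* at level $i$ consists of all $i$-segments with a given pair of ends. Define
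$$M_i=\sum_{\text{classes }\mathcal C\text{ at level }i}\min(|\mathcal C|,b).$$

We bound $M_i$ as in [14]. Number $Z_i$ in topological order, and let the *span* of an $i$-segment be the difference between the numbers of its ends. The spans along one path sum to less than $|Z_i|$. So for any $\sigma>0$, at most $K|Z_i|/\sigma$ segments have span greater than $\sigma$. Also, at most $\sigma|Z_i|$ classes have span at most $\sigma$. Taking $\sigma=\sqrt{K/b}$ gives $M_i\le2|Z_i|\sqrt{bK}$, and hence
$$\omega_iM_i=O(\sqrt{bK}\log K)\,W.\tag{3}$$

*Marking.* Initially mark all 0-segments, which are the single arcs. A segment is *covered* if it has a marked proper ancestor. A *piece* is a segment that is marked and not covered. At all times, the pieces partition the $K$ paths. While some class $\mathcal C$ contains at least one piece but fewer than $b$, apply one of the following rules.

(a) If $\mathcal C$ has a segment that is neither marked nor covered, mark one such segment.

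(b) Otherwise, mark the parents of all the pieces in $\mathcal C$.

Rule (b) is never needed at level $L$, where the only class has $K\ge b$ segments and none is covered. Each step adds a mark, so the process ends. At that point the first claim of the lemma holds.

After rule (b) is applied to $\mathcal C$, all segments of $\mathcal C$ are covered forever. So the rule is applied to $\mathcal C$ at most once, and it marks at most $\min(|\mathcal C|,b)$ parents. In total, it marks at most $M_{i-1}$ segments at level $i$.

Next consider the last application of rule (a) to $\mathcal C$. Every final piece of $\mathcal C$ that was marked earlier was a piece at that moment, and there were fewer than $b$ pieces then. So at most $\min(|\mathcal C|,b)$ final pieces of $\mathcal C$ were marked by rule (a).

Thus level $i\ge1$ has at most $M_i+M_{i-1}$ final pieces, and pieces at level 0 have no interior. Summing $\omega_i(M_i+M_{i-1})$ over $1\le i\le L$ and using (3) proves the second claim. ∎

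We apply the lemma repeatedly. The flow gets smaller at each application, so we can afford larger groups. Fix an integer $b$ with $2\le b\le\max(2,k)$, and put
$$H=1+\lfloor\log_2(1+\log_bk)\rfloor.$$
For a requirement $1\le\kappa\le k$, define
$$K_0=\kappa,\qquad b_j=\min(b^{2^j},K_j),\qquad K_{j+1}=\lceil K_j/(2b_j)\rceil,$$
and let $h$ be the first index with $K_h=1$.

Since $K_j\ge b_j$, we have $K_j/(2b_j)\le K_{j+1}\le K_j/b_j$. If $b_j=K_j$, then $K_{j+1}=1$. Hence for $j<h$ we have $B_j=b^{2^j-1}$ and $2\le K_j\le\kappa/B_j$. It follows that
$$h\le H,\qquad \kappa/2^H\le B_h\le\kappa,\qquad b_jK_j\le b\kappa\quad(j<h).\tag{4}$$

**THEOREM 3.1.** *If an assignment $x^*$ of cost $W$ activates $\kappa$ arc-disjoint $s$–$t$ paths, then there is a proper $h$-chain from $(s,x^*_s)$ to $(t,x^*_t)$ of cost $O(H\sqrt{b\kappa}\,\log(2\kappa)\log n)\,W$.*

*Proof.* Identify each vertex $v$ with the state $(v,x^*_v)$. We construct acyclic multigraphs $G_0,\dots,G_h$ with the following properties. The graph $G_j$ is a union of $K_j$ arc-disjoint $s$–$t$ paths. Its arcs are $j$-cables, and together they use each original arc at most once. To obtain $G_0$, remove the cycles from an integral flow of value $\kappa$ on the activated arcs.

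Given $G_j$, apply Lemma 3.2 with $K_j$, $b_j$ and the weights $x^*_v$. Each piece is a $j$-chain. If there are $a\ge b_j$ pieces from $u$ to $v$, group them into $\lfloor a/b_j\rfloor\ge a/(2b_j)$ cables of level $j+1$, and discard the remainder.

Every $s$–$t$ cut is crossed by at least $K_j$ pieces, and therefore by at least $K_j/(2b_j)$ new cables. By Menger's theorem, the new cables contain $K_{j+1}$ arc-disjoint $s$–$t$ paths. Let $G_{j+1}$ be their union. It respects the topological order of $G_j$, so it is acyclic.

In this step, the total cost of the cables grows by at most the interior weight of the pieces. By (4), this is $O(\sqrt{b\kappa}\log(2\kappa)\log n)W$. Finally, $G_h$ is a single path, and its intermediate states add at most $W$. ∎

### 3.3 Finding a Chain

We do not insist on a proper chain. Instead we charge a price that grows exponentially with the load. Put $\gamma=1/(2H)$. For positive arc prices $y$, define
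$$\mathrm{val}_y(T)=\mathrm{cost}(T)+\sum_ey_e\bigl((1+\gamma)^{\mathrm{load}_T(e)}-1\bigr).$$
If $S$ is proper, then $\mathrm{val}_y(S)=\mathrm{cost}(S)+\gamma\,y(S)$, where $y(S)$ is the total price of the arcs that $S$ uses. The search consists of the following procedures.

- $\mathrm{Cable}_0(p,p',y)$ returns a 0-cable from $p$ to $p'$ of minimum price, and fails if there is none.
- $\mathrm{Chain}_j(p,p',y)$ calls $\mathrm{Cable}_j$ with prices $y$ on every pair of distinct states. Each cable returned becomes an arc, whose length is its value. The procedure returns a shortest path from $p$ to $p'$, counting also the weights of intermediate states. It fails if there is no such path.
- $\mathrm{Cable}_{j+1}(p,p',y)$ starts with $y^1=y$. For $i=1,\dots,b_j$, it computes $T_i=\mathrm{Chain}_j(p,p',y^i)$ and sets $y^{i+1}_e=y^i_e(1+\gamma)^{\mathrm{load}_{T_i}(e)}$. It returns $(T_1,\dots,T_{b_j})$, and fails if any of these calls fails.

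A call to $\mathrm{Chain}_h$ generates $O((n|D|)^{2h+2}B_h)$ calls at the lowest level. All loads are at most $B_h\le k$, so all numbers have polynomial length.

**LEMMA 3.3.** *Let $j\le h$, and let $S$ be a proper $j$-cable (resp., $j$-chain) from $p$ to $p'$. For all positive prices $y$, the call $\mathrm{Cable}_j(p,p',y)$ (resp., $\mathrm{Chain}_j(p,p',y)$) returns some $T$ with*
$$(1-j\gamma)\,\mathrm{val}_y(T)\le\mathrm{val}_y(S).$$

*Proof.* We use induction, and the case of 0-cables is immediate.

Consider a chain. Its load is the maximum of the loads of its cables, so its value is at most its length in the shortest path computation. Since $S$ is proper, $\mathrm{val}_y(S)$ equals the sum of the values of its cables and the weights of its intermediate states. The path through the states of $S$ therefore has length at most $\mathrm{val}_y(S)/(1-j\gamma)$, by the claim for $j$-cables.

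Now let $S=(S_1,\dots,S_{b_j})$ be a proper $(j+1)$-cable, and let $y'=y^{b_j+1}$ be the final prices. The price increases telescope, so
$$\mathrm{val}_y(T)=\sum_i\mathrm{val}_{y^i}(T_i)=\mathrm{cost}(T)+\sum_e(y'_e-y_e).$$
The chains $S_i$ use disjoint sets of arcs, and $y^i\le y'$. By the claim for $j$-chains,
$$
\begin{aligned}
(1-j\gamma)\,\mathrm{val}_y(T)&\le\sum_i\bigl(\mathrm{cost}(S_i)+\gamma\,y'(S_i)\bigr)\\
&\le\mathrm{val}_y(S)+\gamma\sum_e(y'_e-y_e)\\
&\le\mathrm{val}_y(S)+\gamma\,\mathrm{val}_y(T).
\end{aligned}
$$
Rearranging gives the claim for $(j+1)$-cables. ∎

### 3.4 The Overall Algorithm

If the all-zero assignment is feasible, we return it. Otherwise let $x^*$ be an optimal assignment. We try all possibilities in $D$ for $x^*_s$, $x^*_t$ and $d^*=\max_vx^*_v>0$, and return the cheapest feasible result. For each guess, we start with $x=0$ and repeat the following round.

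1. Compute a maximum integral flow $\phi$ on the arcs activated by $x$. Stop if its value is at least $k$. Otherwise let its value be $k-\kappa$.
2. Form the *residual network*. Reverse each arc used by $\phi$ and make it always activated. Leave the other arcs unchanged.
3. In this network, compute $T=\mathrm{Chain}_h((s,x^*_s),(t,x^*_t),y)$, using the parameters for $\kappa$ and the prices $y_e=d^*/n^2$. Abandon the guess if the call fails.
4. Replace $x$ by the pointwise maximum of $x$ and $x^T$.

By Lemma 3.1, each completed round activates an augmenting path. So every guess takes at most $k$ rounds.

**THEOREM 3.2.** *The algorithm has approximation factor $O(H^22^H\sqrt{bk}\,\log(2k)\log^2n)$. Its running time is $(n|D|)^{O(H)}$ times a polynomial in the input length.*

*Proof.* The time bound follows from Section 3.3. Consider a round for the correct guess. Let $\phi^*$ be an integral flow of value $k$ on the arcs activated by $x^*$. Then $\phi^*-\phi$ is a flow of value $\kappa$ in the residual network, and $x^*$ activates all of its arcs.

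Theorem 3.1 therefore supplies a proper $h$-chain $S$ in that network. We have $\gamma\,y(S)\le d^*\le\mathrm{OPT}$ and $h\gamma\le1/2$. By Lemma 3.3, the call succeeds and
$$\mathrm{val}_y(T)=O(H\sqrt{b\kappa}\,\log(2k)\log n)\,\mathrm{OPT}.\tag{5}$$
By Lemma 3.1, the same bound holds for the cost of $x^T$.

Since $\mathrm{OPT}\le nd^*$, the right side of (5) is at most $n^{O(1)}d^*$. Thus $(1+\gamma)^{\mathrm{load}_T(e)}\le n^{O(1)}$ for every arc $e$, and all loads are at most some $\lambda=O(H\log n)$.

By Lemma 3.1 and (4), every $s$–$t$ cut of the residual network is crossed by at least $\kappa/(2^H\lambda)$ arcs that $x^T$ activates. The round therefore multiplies $\kappa$ by at most $1-1/(2^H\lambda)$. Consequently, the sum of $\sqrt\kappa$ over all rounds is at most $2^{H+1}\lambda\sqrt k$. Summing (5) over the rounds gives the stated factor. ∎

*Proof of Theorem 1.2.* Recall that $2^H\le2(1+\log_bk)$. For fixed $\epsilon\le1/2$, take $b=\max(2,\lceil k^\epsilon\rceil)$. Then $H=O(\log(1/\epsilon))$ and $\sqrt b\,\log(2k)=O(k^\epsilon)$, which gives the first claim. Taking $b=2$ gives $2^H=O(\log(2k))$ and $H=O(\log\log(k+3))$, and the second claim follows because $k<n$. ∎

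## 4 Future Work

Our bounds fix the exponent of $k$, under SH and up to polylogarithmic factors in $n$. They leave room when $k$ is itself polylogarithmic in $n$. The two factors of $\log n$ come from the scales in Lemma 3.2 and from the prices in Section 3.3. Removing both would give a polynomial-time factor of $O(k^{1/2+\epsilon})$ for all $k$.

A second question is whether one polynomial-time algorithm can achieve $k^{1/2+o(1)}\,\mathrm{polylog}\,n$. For directed Steiner tree, a tradeoff between recursion depth and approximation factor is now known to be unavoidable under standard assumptions [9]. A similar result for MAF would separate general activation functions from power optimization, where $O(\sqrt k)$ is achievable. Finally, our reduction charges only one end of each gate, so it does not apply to undirected power optimization.
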